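# Keeping Time without Brakes: Neural Timers from Excitatory Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural timer is a spiking network that answers a spike of its input by making its output fire for about $t$ rounds. Hitron and Parter built exact timers with $O(\log t)$ neurons. They also built timers with $O(\log\log 1/\delta)$ neurons when a factor of two in the duration and an error probability $\delta$ are allowed. Both constructions use inhibitory neurons. We ask how well time can be measured by excitation alone.

We consider networks that start idle and have only nonnegative weights. After any given input spike, whatever spikes preceded it, the output should fire for between $t$ and $(1+\varepsilon)t$ rounds with probability $1-\delta$, unless a new spike restarts the timer. Let $\Lambda=\varepsilon^{-1}\log(1/\delta)$, where $\varepsilon\le1$ and $\delta\le1/3$. We construct such a timer with $O(\min\{t,\Lambda\})$ neurons. Thus $N$ excitatory neurons attain relative error $O(1/N)$ at constant $\delta$, which beats the $1/\sqrt N$ obtained by averaging.

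We also prove a lower bound of $\Omega(\min\{t,\ 1/\varepsilon+\Lambda/\log^2\Lambda\})$. The bounds match for constant $\delta$, and differ by a factor of $O(\log^2\Lambda)$ in general. In this model, both exponential savings of Hitron and Parter therefore require inhibition.

## 1 Introduction

A group of neurons that excite one another can stay active long after a stimulus has ended, and the fading of this activity indicates how much time has passed. In this paper we determine how accurate a clock based on excitation can be. We work with stochastic spiking neural networks. These run in synchronous rounds, and each neuron is a deterministic or probabilistic threshold gate applied to the spikes of the previous round.

Hitron and Parter [HP19] introduced the *neural timer* problem in this model. They give four solutions.

| Construction in [HP19] | Guarantee | Neurons | Inhibition |
|---|---|---|---|
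| Chain | exact | $O(t)$ | no |
| Binary counter | exact | $O(\log t)$ | yes |
| Decaying population | factor 2, error $\delta$ | $O(\log 1/\delta)$ | no |
| Counted samples | factor 2, error $\delta$ | $O(\log\log 1/\delta)$ | yes |

In both pairs, the exponential saving arrives together with inhibition. The lower bounds of [HP19] count configurations and ignore the signs of the weights, so they do not tell us whether this is a coincidence.

### 1.1 Measuring Time without Inhibition

Call a network *excitatory* if all its weights are nonnegative. We study the following problem.

> Given $t$, a precision $\varepsilon$ and an error probability $\delta$, find the smallest excitatory network whose output, with probability $1-\delta$, fires for between $t$ and $(1+\varepsilon)t$ rounds after the latest input spike.

We call this a $(t,\varepsilon,\delta)$-timer (Definition 1). The network starts idle and, as in [HP19], the input may fire repeatedly. Throughout, $t\ge1$ is an integer, $\varepsilon\in(0,1]$, $\delta\in(0,1/3]$, logarithms are binary, and
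$$\Lambda=\varepsilon^{-1}\log(1/\delta).$$

Without randomness the answer is simple: the chain is optimal, however much slack is allowed (Section 2).

**Is Averaging the Best Use of Noise?** The decaying population of [HP19] consists of independent neurons, each of which stops firing after a geometric time. A Chernoff bound gives precision $\varepsilon$ with $O(\varepsilon^{-2}\log 1/\delta)$ of them. This is the familiar square-root law, and we show that excitation alone can beat it.

**Theorem 1 (Upper Bound).** *For all $t,\varepsilon,\delta$ there is an excitatory $(t,\varepsilon,\delta)$-timer with $O(\min\{t,\Lambda\})$ neurons.*

The construction separates pacing from counting. A wave travels around a ring of $O(m)$ neurons that the input never touches. A chain of $m$ neurons loses one active neuron per half turn. While the chain empties, the wave makes about $m^2$ random steps, so the relative error is about $1/m$. The wave has to arise from noise, and we can guarantee it only with a small constant probability. This suffices, because we read a suitable quantile of many copies.

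**Is Inhibition Necessary for Compression?** Our second result shows that it is.

**Theorem 2 (Lower Bound).** *Every excitatory $(t,\varepsilon,\delta)$-timer has*
$$\Omega\big(\min\{t,\ 1/\varepsilon+\Lambda/\log^2\Lambda\}\big)$$
*neurons. This holds even if the timer must be correct only in the first $6t$ rounds, and only on inputs that fire in an initial segment of the rounds.*

For constant $\delta$, the optimal size is thus $\Theta(\min\{t,1/\varepsilon\})$. In particular, an exact excitatory timer needs $\Omega(t)$ neurons even if it is randomized, compared with $O(\log t)$ with inhibition. For $\varepsilon=1$, the lower bound is
$$\Omega\big(\min\{t,\ \log(1/\delta)/(\log\log 1/\delta)^2\}\big),$$
compared with $O(\min\{\log t,\log\log1/\delta\})$ with inhibition. We do not know whether the factor $\log^2\Lambda$ can be removed.

The main difficulty is the dependence on $\delta$. An excitatory network may wander through exponentially many configurations, so we cannot wait for one to repeat. We instead let an outside agent intervene. In a network of $N\ll t$ neurons, the agent can either end the output early by deleting $O(\varepsilon N)$ spikes, or prolong it by inserting $O(\varepsilon N)$ spikes. Each intervention is one that the network would make by itself with constant probability. We then remove the agent: a few independent runs supply one another's interventions, and a correlation inequality merges them into one unassisted run.

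**Additional Related Work.** Lynch and Wang [LW19] give deterministic spike counters of logarithmic size. Hitron, Musco and Parter [HMP20] use timers and counters in neural streaming algorithms. Lynch, Musco and Parter [LMP17] study the number of inhibitors as a resource for winner-take-all. We know of no earlier lower bound specific to excitatory timers. Monotonicity by itself does not rule out long computations, since Boolean networks with only positive interactions can have exponentially long orbits [JE11]. Our lower bounds use both the idle start and the repeated input spikes.

Square-root laws for timing appear in coupled oscillators [NTS01] and in absorption times of continuous-time Markov chains [AS87]. The latter bound is in terms of the number of states, which is $2^N$ here. Reed, Blum and Mitchell [RBM02] obtain timing error $1/n$ from $n$ inputs whose firing times have suitable prescribed densities. Our network has to generate the long delay itself.

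We use several standard ideas. The ring is a variant of the one-sided voter model (see [Lig85]). Section 4.1 bounds the disagreement of monotonically coupled runs by their difference in rank, as in Propp and Wilson [PW96]. Section 4.2 uses Harris's inequality [Har60, EPW67].

### 1.2 Preliminaries

**Networks.** A network has an input neuron $x$ and a set $V$ of $N$ other neurons, one of which is the output $y$. Its size is $N$. Each $u\in V$ has a real bias $b(u)$ and incoming weights $w(v,u)$. Self-loops are allowed. All networks below are excitatory, that is, $w(v,u)\ge0$ for all $v\in V\cup\{x\}$ and $u\in V$.

**Dynamics.** Write $v^r=1$ if $v$ fires in round $r$, and $v^r=0$ if it is idle. All of $V$ is idle in round $0$. The input sequence is fixed in advance. For $r\ge1$, let
$$\mathrm{pot}(u,r)=\sum_v w(v,u)\,v^{r-1}-b(u).$$
A *deterministic gate* fires iff its potential is nonnegative. A *spiking neuron* fires with probability $1/(1+e^{-\mathrm{pot}(u,r)})$.

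Equivalently, $u$ fires iff $\mathrm{pot}(u,r)+\xi(u,r)\ge0$. The *noise* variables $\xi(u,r)$ are independent. They are logistic for spiking neurons and zero for deterministic gates.

**Monotonicity.** The *state* in a round is the set of firing neurons of $V$. Let $\varphi_r(S,\chi)$ be the state in round $r$, given state $S$ and input bit $\chi$ in round $r-1$. The random maps $\varphi_r$ are independent and identically distributed. They are increasing in $S$, in $\chi$ and in the noise.

**Definition 1 (Timer).** A network is a *$(t,\varepsilon,\delta)$-timer* if the following hold for every input sequence and every round $a$ in which $x$ fires.

1. With probability at least $1-\delta$, $y$ fires in all of the rounds $a+1,\dots,a+t$.
2. With probability at least $1-\delta$, $y$ is idle in all rounds $r>a+(1+\varepsilon)t$ for which $x$ is idle in rounds $a+1,\dots,r-1$.

Taking $\varepsilon<1/t$ gives an exact timer. The randomized timers of [HP19] correspond to constant $\varepsilon$. Their definition asks for the second guarantee jointly over a window of $\mathrm{poly}(t)$ rounds, whereas ours is per spike. Theorem 2 applies to their definition whenever the window has length at least $6t$. To get the joint guarantee from Theorem 1, divide $\delta$ by the length of the window.

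**Gates and Coins.** We write $u\leftarrow f$ if $u$ is a deterministic gate that computes $f$ from the previous round. If $f$ is a threshold function with nonnegative weights, then so are $v\vee f$ and $v\wedge f$. A *coin* is a spiking neuron without incoming edges. By the choice of its bias, it fires with any prescribed probability in $(0,1)$, independently in each round $r\ge1$.

## 2 Deterministic Excitatory Timers

**Observation 1.** *The smallest deterministic excitatory $(t,\varepsilon,\delta)$-timer has exactly $t$ neurons.*

*Proof.* For the upper bound, take a path of $t-1$ neurons fed by $x$. Let $y$ be the OR of $x$ and of all neurons on the path.

For the lower bound, let $x$ fire exactly in rounds $0,\dots,N$, and let $S^r$ be the state in round $r$. Since $S^0=\emptyset$, monotonicity gives $S^0\subseteq\dots\subseteq S^{N+1}$. Hence $S^{N+1}$ is a fixed point of $\varphi(\cdot,1)$. It follows that $S^{N+2}\subseteq S^{N+1}$, and the states decrease from then on.

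If $S^{N+i}=S^{N+i+1}$ for some $1\le i\le t$, then the state never changes again and $y$ fires forever. So there are at least $t$ strict decreases, and $N\ge t$. ∎

## 3 Randomized Constructions of Excitatory Timers

Our timer is a series of *stages*, each with one output neuron. It has two kinds of neurons. *Pacing neurons* are coins and ring neurons, and are not influenced by $x$. *Counting neurons* have rules of the form $u\leftarrow x\vee f$.

Fix a spike of $x$ in round $a$. We may assume that it is the last one. Indeed, later spikes can only help with the first requirement of Definition 1, and they do not affect the second.

All counting neurons fire in round $a+1$. Their rules will ensure that once such a neuron becomes idle, it stays idle. We say that $u$ *stops* in round $\sigma(u)$, its first idle round after $a$.

### 3.1 Warm Up: Constant Precision with $O(\log 1/\delta)$ Neurons

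The first stage is the decaying population of [HP19], written with coins.

**Lemma 1.** *For every integer $T\ge250$ there is a stage with $O(\log1/\delta)$ neurons whose output, with probability at least $1-\delta/2$, fires for between $T$ and $2T+1$ rounds after round $a$ and then stops.*

*Proof.* Take $\ell$ neurons $u_i\leftarrow x\vee(u_i\wedge d_i)$, where each coin $d_i$ is idle with probability $1/T$. The output fires iff $x$ or at least $\ell/4$ of the $u_i$ fired in the previous round.

The $u_i$ are independent, and each fires in round $a+1+r$ with probability $(1-1/T)^r$. This is at least $0.36$ for $r=T$ and at most $0.14$ for $r=2T$. Apply Hoeffding's inequality with $\ell=O(\log 1/\delta)$. ∎

### 3.2 A Delay Stage Paced by a Traveling Wave

Let $D\ge P\ge4$ be integers, with $P$ divisible by $4$. We build a stage whose output stops $D\pm4P$ rounds after a given counting neuron $c_0$ stops. The stage consists of independent *units*, each with $O(D/P)$ neurons.

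**High Level Description.** A unit has a ring and a chain. When the ring works as intended, its idle neurons form an arc, the *gap*, covering about a quarter of the ring. The gap makes one turn in about $P$ rounds. The chain neurons are sustained alternately by two opposite ring neurons. The gap is too short to contain both, so one chain neuron stops per half turn. Rare coin events erase the ring and seed a new wave.

**Detailed Construction.** Let $m=\lceil2D/P\rceil$ and $n_0=2^{12}m$. The ring has neurons $v_0,\dots,v_{n-1}$, indexed modulo $n$.

- **Motion, if $P<4n_0$.** Set $n=P$, $p=1$ and $\mathrm{move}_i=v_{i-1}$.
- **Motion, if $P\ge4n_0$.** Set $n=n_0$ and $p=n/P\le1/4$. Take a coin $f$ that fires with probability $p$, and a coin $d$ that is idle with probability $p/(1-p)$. Set
$$\mathrm{move}_i=[\,3v_i+2v_{i-1}+2f+d\ge4\,].$$
Under this rule, a neuron that agrees with its predecessor keeps its value. An idle neuron with a firing predecessor turns on iff $f=1$. A firing neuron with an idle predecessor turns off iff $f=d=0$. Each of these two events has probability $p$.
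- **Erasing and seeding.** A coin $\mathrm{keep}$ is idle with probability $1/D$, and we call this an *erasure*. A coin $\mathrm{seed}$ fires with probability $1/D$. Set
$$v_i\leftarrow\begin{cases}\mathrm{keep}\wedge\mathrm{move}_i,&0\le i<n/4,\\ \mathrm{keep}\wedge(\mathrm{move}_i\vee\mathrm{seed}),&n/4\le i<n.\end{cases}$$
- **The chain.** For $j=1,\dots,m$, set
$$c_j\leftarrow x\vee c_{j-1}\vee(c_j\wedge v_{jn/2}).$$

In both cases $n=O(m)$, $4\mid n$ and $n/p=P$.

**Correctness.** Suppose that $c_0$ stops in a fixed round $\sigma$. By the chain rule, $\sigma(c_j)=\tau_j+1$, where $\tau_j$ is the first round $r\ge\sigma(c_{j-1})$ in which $v_{jn/2}$ is idle. Thus the delay $\Delta_\sigma=\sigma(c_m)-\sigma$ is determined by the ring states from round $\sigma$ on. Put $\eta=2^{-25}$. We make no attempt to optimize constants.

**Claim 1.** *If $\sigma>2D$, then $\Pr[\,|\Delta_\sigma-D|\le3P\,]\ge\eta$.*

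*Proof.* Consider the event that all of the following hold:

- the rounds $[\sigma-2D,\sigma-D)$ contain exactly one erasure and no seed;
- the rounds $[\sigma-D,\sigma)$ contain exactly one seed and no erasure;
- the rounds $[\sigma,\sigma+4D)$ contain neither.

Its probability is at least $(1-1/D)^{12D}\ge2^{-24}$. Condition on it and on the round of the seed. In the following round $\rho\le\sigma$, the idle positions of the ring are exactly $[0,n/4)$.

Unroll the ring onto the integers. Until round $\sigma+4D$, and as long as $0<\beta_r-\alpha_r<n$, the gap in round $r$ is an interval $[\alpha_r,\beta_r)$. Here each of $\alpha_r$ and $\beta_r-n/4$ is a sum of $r-\rho$ independent Bernoulli$(p)$ variables.

If $p=1$, these sums equal their means. Otherwise, each has variance at most $5Dp\le5nm/2$. By Kolmogorov's maximal inequality, the probability that either sum ever deviates from its mean by more than $n/16$ is at most $1280m/n\le1/2$. So, with probability at least $\eta$ overall, all $r\in[\rho,\sigma+4D]$ satisfy
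$$n/8\le\beta_r-\alpha_r\le3n/8,\qquad |\beta_r-n/4-p(r-\rho)|\le n/16.\tag{1}$$

Assume (1). The position $\beta_r-1$ always lies in the gap. It moves in unit steps, and it advances by at least $n$ in $2P$ rounds. Hence $\tau_1\in[\sigma,\sigma+2P]$. Let $\lambda_1\equiv n/2\pmod n$ be the position of $v_{n/2}$ in the gap in round $\tau_1$, and let $\lambda_j=\lambda_1+(j-1)n/2$. Since $(m-1)n/2<pD$ and $\tau_1\le\sigma+2D$, (1) shows that $\beta_r$ exceeds $\lambda_m$ by round $\sigma+4D$.

We show by induction that the gap contains $\lambda_j$ in round $\tau_j$. If it does, then in that round it lies strictly between $\lambda_j-n/2$ and $\lambda_j+n/2$. These are consecutive positions of $v_{(j+1)n/2}$. The gap only moves forward, so this neuron is next idle when $\beta_r$ reaches $\lambda_{j+1}+1$. That round is $\tau_{j+1}$.

It follows that $\beta_{\tau_m}-\beta_{\tau_1}$ is within $3n/8$ of $(m-1)n/2$. By (1),
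$$|\tau_m-\tau_1-(m-1)P/2|\le P/2.$$
Finally, $(m-1)P/2\in[D-P/2,D]$ and $\Delta_\sigma=\tau_m+1-\sigma$. Therefore $|\Delta_\sigma-D|\le3P$. ∎

A unit may well be wrong most of the time. We can still use it, because its probability of being early hardly depends on $\sigma$.

**Claim 2.** *If $\sigma,\sigma'>20D$, then the laws of $\Delta_\sigma$ and $\Delta_{\sigma'}$ have total variation distance at most $\eta/4$.*

*Proof.* Couple the coins from round $\sigma-20D$ on in one run with the coins from round $\sigma'-20D$ on in the other. After an erasure the two rings agree forever. The first $20D$ coupled rounds contain no erasure with probability at most $e^{-20}\le\eta/4$. ∎

**Lemma 2.** *For every $\delta'\in(0,1/3]$ there is a stage with $O((D/P)\log1/\delta')$ neurons and output $z$ with the following property. If $c_0$ stops in any fixed round $\sigma>20D$, then $|\sigma(z)-\sigma-D|\le4P$ with probability at least $1-\delta'$.*

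*Proof.* Let $\theta=\Pr[\Delta_{20D+1}\ge D-3P]$. By Claim 1, $\theta\ge\eta$. By Claims 1 and 2, every $\sigma>20D$ satisfies
$$\Pr[\Delta_\sigma\ge D-3P]\ge\theta-\eta/4,\qquad \Pr[\Delta_\sigma>D+3P]\le\theta-3\eta/4.$$

Take $\ell$ units that share $c_0$ and have separate coins. Let $z$ fire iff $x$ or at least $(\theta-\eta/2)\ell$ of the neurons $c_m$ fired in the previous round. By Hoeffding's inequality, $\sigma(z)-\sigma$ lies in $[D-3P+1,D+3P+1]$ except with probability $2e^{-\ell\eta^2/8}$. So $\ell=O(\log1/\delta')$ suffices. ∎

### 3.3 Improved Construction with $O(\varepsilon^{-1}\log1/\delta)$ Neurons

One stage with $D\approx t$ is not enough, because $x$ may fire before the rings have had time to start. We use stages of geometrically growing duration. The time spent in the earlier stages lets the rings of the next stage start.

**Proof of Theorem 1.** Observation 1 gives a timer with $t$ neurons. It remains to achieve size $O(\Lambda)$, and for this we may assume $\varepsilon t\ge1000$.

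Let $\gamma=79/80$, and let $q$ be the least integer with $\gamma^q\le\varepsilon/16$. Put $t_i=\lceil\gamma^it\rceil$. For $0\le i<q$, put
$$D_i=t_i-t_{i+1},\qquad \pi_i=\frac{1-\sqrt\gamma}{64}\,\gamma^{i/2}\varepsilon t,\qquad\delta_i=\delta/2^{i+2}.$$
Then $\sum_i4\pi_i\le\varepsilon t/16$ and $\sum_i\delta_i\le\delta/2$.

**Network Modules.** Start with the stage of Lemma 1 for $T=\lceil\varepsilon t/4\rceil$. Follow it by stages $q-1,q-2,\dots,0$, each using the preceding output as its $c_0$. The last output is $y$.

- If $\min\{\pi_i,D_i\}<4$, stage $i$ is a path of $D_i$ gates, each the OR of $x$ and its predecessor. Its delay is exactly $D_i$.
- Otherwise, stage $i$ is given by Lemma 2 with $D=D_i$ and $\delta'=\delta_i$. We take $P$ to be the largest multiple of $4$ that is at most $\min\{\pi_i,D_i\}$.

**Correctness.** Say that the first stage *succeeds* if the event of Lemma 1 holds. Say that stage $i$ succeeds if its delay is within $4\pi_i$ of $D_i$. Note that $T\ge t_q+\varepsilon t/16$.

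If all stages before stage $i$ succeed, then its input stops in a round
$$\sigma\ge T+(t_{i+1}-t_q)-\varepsilon t/16\ge t_{i+1}>20D_i.$$
The last inequality holds because $20D_i\le\gamma^it/4+20$ and $\gamma^it>\varepsilon t/16>60$. The round $\sigma$ depends only on the coins of earlier stages. We may therefore condition on those coins and apply Lemma 2. Thus all stages succeed with probability at least $1-\delta$.

In that case $y$ fires for at least $T+(t-t_q)-\varepsilon t/16\ge t$ rounds. It stops after at most $2T+1+t+\varepsilon t/16\le(1+\varepsilon)t$ rounds of firing.

**Size Complexity.** For $i<q$ we have $D_i\le\gamma^it$ and $\gamma^{i/2}>\varepsilon/16$. Hence $1+D_i/\pi_i=O(\gamma^{i/2}/\varepsilon)$. Stage $i$ has $O((1+D_i/\pi_i)\log1/\delta_i)$ neurons in either case. The total is
$$O(\log1/\delta)+\sum_{i\ge0}O\big(\gamma^{i/2}\varepsilon^{-1}(i+\log1/\delta)\big)=O(\Lambda).\qquad∎$$

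## 4 A Nearly Matching Lower Bound

Fix an excitatory $(t,\varepsilon,\delta)$-timer of size $N$. For $\tau\ge1$ and $r\ge0$, let $G_\tau(r)$ be its state in round $r$ when $x$ fires exactly in rounds $0,\dots,r-\tau$. If $\tau>r$, then $x$ never fires. We call $\tau$ the *age*.

All these runs use the same noise $\xi$. Let $\xi'$ be the noise obtained from $\xi$ by dropping its first round. Then
$$G_{\tau+1}(r)\subseteq G_\tau(r),\qquad\varphi_{r+1}(G_\tau(r),0)=G_{\tau+1}(r+1),\tag{2}$$
$$G_\tau(r+1)(\xi)\supseteq G_\tau(r)(\xi').\tag{3}$$
The inclusion in (2) is monotonicity in the input. For (3), view the left-hand run from round $1$ on. It has the same input and noise as the right-hand run, and its starting state contains $\emptyset$.

Consequently, $\mu(r,\tau)=\mathbb E|G_\tau(r)|$ is nondecreasing in $r$ and nonincreasing in $\tau$.

### 4.1 Warm Up: The Dependence on $\varepsilon$

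**Lemma 3.** $N\ge(1-2\delta)\,t/(\varepsilon t+1)$.

*Proof.* Let $d=\lfloor\varepsilon t\rfloor+1$ and $r=t+d$. Fix $\tau\in[1,t]$, and continue the runs $G_\tau(r)$ and $G_{\tau+d}(r)$ for $t-\tau$ more rounds. Their ages become $t$ and $t+d>(1+\varepsilon)t$. Their outputs then differ with probability at least $1-2\delta$.

By (2), the outputs can differ only if $G_{\tau+d}(r)\subsetneq G_\tau(r)$. Hence
$$\mu(r,\tau)-\mu(r,\tau+d)\ge1-2\delta.$$
Sum this over the $\lceil t/d\rceil$ values $\tau=1,1+d,1+2d,\dots$ in $[1,t]$. The sum telescopes to at most $N$. ∎

### 4.2 Removing Interventions

We use Harris's inequality in the following form [Har60, EPW67]. If $A_1,\dots,A_R$ are increasing events of finitely many independent real random variables, then
$$\Pr\Big[\bigcap_iA_i\Big]\ge\prod_i\Pr[A_i].$$
The same holds if all the events are decreasing.

Fix an input sequence. A *point* is a pair $(v,r)$ of a neuron in $V$ and a round $r\ge1$. For a set $J$ of points, the *run with $J$ inserted* has two steps in each round $r$. First, the usual rule is applied to the previous state of this run. A neuron is said to fire, or to be idle, *by itself* according to the result. Second, every $v$ with $(v,r)\in J$ is made to fire. In the *run with $J$ deleted*, the second step makes these neurons idle instead.

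**Lemma 4.** *Let $g,M\ge2$ be integers, let $\Gamma$ be a set of at most $M$ points, and let $o$ be a point. Let $J=J(\xi)\subseteq\Gamma$ depend arbitrarily on the noise, with $\mathbb E|J|\le g$. Suppose that each point of $\Gamma\cup\{o\}$ fires by itself with probability at least $1/4$ in the run with $J$ inserted. Then $o$ fires in the ordinary run with probability at least*
$$2^{-O(g\log g\,\log(gM))}.$$
*The same holds with "deleted" in place of "inserted" and "is idle" in place of "fires".*

*Proof.* Choose $R=O(\log g)$ such that $(Rg+1)(3/4)^{R-1}\le1/4$. Take independent noises $\xi_1,\dots,\xi_R$. Copy $i$ is the run with noise $\xi_i$ and with $J(\xi_i)$ inserted.

By Markov's inequality, $\sum_i|J(\xi_i)|\le4Rg$ with probability at least $3/4$. Given $\xi_i$, a point of $J(\xi_i)$ fails to fire by itself in all the other copies with probability at most $(3/4)^{R-1}$. The point $o$ fails in all copies with probability at most $(3/4)^R$. So with probability at least $1/2$, the size bound holds, and every inserted point, as well as $o$, fires by itself in some copy.

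Record such an outcome by a *plan*. For each insertion, the plan lists the point, the copy in which it is inserted, and one copy in which it fires by itself. The plan also names one copy in which $o$ fires by itself. The number of plans is at most
$$Q=R(MR^2+1)^{4Rg}.$$

A plan gives each copy $i$ a fixed set $J_i$ of inserted points and a fixed set $B_i$ of points that it must fire by itself. Moreover,
$$\{o\}\cup\bigcup_iJ_i\subseteq\bigcup_iB_i.$$
Let $A_i$ be the set of noises for which all points of $B_i$ fire by themselves in the run with $J_i$ inserted. Since $J_i$ is now fixed, $A_i$ is an increasing event. If the copies produce this plan, then $\xi_i\in A_i$ for every $i$. By independence, some plan therefore satisfies $\prod_i\Pr[A_i]\ge1/(2Q)$. By Harris's inequality, a *single* noise $\xi$ lies in all the $A_i$ of that plan with probability at least $1/(2Q)$.

For such a $\xi$, compare the ordinary run with the $R$ runs in which $J_1,\dots,J_R$ are inserted, all with noise $\xi$. We claim that they coincide. Suppose that they agree up to round $r-1$. Then the same neurons fire by themselves in round $r$ in all of them. Every point inserted in round $r$ belongs to some $B_i$, so it is among these neurons. The insertions thus change nothing, and the runs agree in round $r$.

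Since $o$ belongs to some $B_i$, it fires in the ordinary run. Finally, $\log(2Q)=O(g\log g\log(gM))$. The proof for deletions is identical, with decreasing events $A_i$. ∎

### 4.3 Hurrying or Stalling the Timer

Assume from now on that $t\ge600N$. Lemma 3 then gives $\varepsilon t\ge1$ and $\varepsilon N\ge1/6$. Set
$$h=\lceil5\varepsilon N\rceil+1,\qquad K=8h,\qquad s=\lfloor\varepsilon t/(4K)\rfloor.$$
We have $2\le h\le17\varepsilon N$. Hence $\varepsilon t\ge4K$, and
$$\varepsilon t/8\le Ks\le\varepsilon t/4.\tag{4}$$

Call round $js$ *checkpoint $j$*. Let $\Phi_j$ be the random map that takes the state at checkpoint $j-1$ to the state at checkpoint $j$ when the input is idle.

We first find a range of ages over which few neurons change.

**Claim 3.** *There are an age $\tau\le t/2+1$ and a checkpoint $j_0$, with $(j_0-2K)s\ge t$ and $(j_0+9K)s\le5t$, for which the states*
$$G(j):=G_\tau(js),\qquad F(j):=G_{\tau+9Ks}(js)$$
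*satisfy $\mathbb E|G(j)\setminus F(j)|\le h$ whenever $j_0-2K\le j\le j_0+9K$.*

*Proof.* Let $n=\lceil2/(9\varepsilon)\rceil$. For $0\le i\le n$, put
$$\tau_i=1+9Ksi,\qquad r_i=s\lceil t/s\rceil+11Ks(n-i).$$
By (4), $\tau_{n-1}\le t/2+1$ and $r_0\le5t$. The numbers $\mu(r_i,\tau_i)$ are nonincreasing and lie in $[0,N]$. So some $i<n$ satisfies
$$\mu(r_i,\tau_i)-\mu(r_{i+1},\tau_{i+1})\le N/n\le h.$$
Since $\mu$ is nondecreasing in $r$, we get $\mu(r,\tau_i)-\mu(r,\tau_{i+1})\le h$ for all $r\in[r_{i+1},r_i]$. Take $\tau=\tau_i$ and $j_0=r_{i+1}/s+2K$. ∎

**Intermediate Processes.** We now descend from $G$ toward $F$ in $K$ levels. At each level, the neurons that are likely to fire keep their values. The other neurons fire only if the dynamics or $F$ makes them fire.

Formally, let $U_0(j)=G(j)$ for all $j\ge0$. Given $U_k$, define the deterministic set
$$H_k=\{v\in V:\Pr[v\in U_k(j_0)]\ge1/2\}.$$
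Put $Z_k(0)=U_{k+1}(0)=\emptyset$. For $j\ge1$, put
$$U_{k+1}(j)=F(j)\cup\Phi_j(Z_k(j-1)),\qquad Z_k(j)=U_{k+1}(j)\cup(U_k(j)\cap H_k).\tag{5}$$
These sets depend only on the noise up to round $js$. Our insertions and deletions will be taken from
$$\mathrm{Ins}_k(j)=Z_k(j)\setminus U_{k+1}(j),\qquad\mathrm{Del}_k(j)=U_k(j)\setminus Z_k(j).$$

**Claim 4.** *The following hold for all $k,j\ge0$.*

(a) $F(j)\subseteq U_{k+1}(j)\subseteq Z_k(j)\subseteq U_k(j)\subseteq G(j)$.

(b) $\mathrm{Ins}_k(j)\subseteq H_k$ *and* $\mathrm{Del}_k(j)\subseteq V\setminus H_k$.

(c) *The laws of $U_k(j)$ and $Z_k(j)$ are stochastically nondecreasing in $j$.*

*Proof.* (a) Call a process $U$ *closed* if $F(j)\cup\Phi_j(U(j-1))\subseteq U(j)$ for all $j\ge1$. By (2), $U_0$ is closed.

Suppose that $U_k$ is closed. If $Z_k(j-1)\subseteq U_k(j-1)$, then (5) gives $U_{k+1}(j)\subseteq U_k(j)$, and hence $Z_k(j)\subseteq U_k(j)$. So $Z_k\subseteq U_k$ at all checkpoints. The inclusions $F\subseteq U_{k+1}\subseteq Z_k$ follow from (5). The second of them, with (5), shows that $U_{k+1}$ is closed. Induction on $k$ proves (a).

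(b) This is immediate from (5).

(c) Let $\xi^*$ be the noise $\xi$ with its first $s$ rounds dropped. Consider the property
$$X(j+1)(\xi)\supseteq X(j)(\xi^*)\quad\text{for all }j\ge0.$$
By (3), it holds for $X=G$ and $X=F$. The map $\Phi_{j+1}$ under $\xi$ equals $\Phi_j$ under $\xi^*$, and $H_k$ depends on neither $j$ nor the noise. All our processes are empty at checkpoint $0$. So (5) gives the property for every $U_k$ and $Z_k$, by induction on $k$ and $j$. Since $\xi^*$ has the same law as $\xi$, (c) follows. ∎

**Claim 5.** *There are a level $0\le k<K$ and a checkpoint $j_1\in[j_0-2K,j_0-K)$ such that*
$$\mathbb E|\mathrm{Ins}_k(j_0)|\le\tfrac14,\qquad\sum_{j=j_0+1}^{j_0+9K}\mathbb E|\mathrm{Ins}_k(j)|\le18h,\qquad\sum_{i=0}^k\mathbb E|\mathrm{Del}_i(j_1+i)|\le2h.$$

*Proof.* Fix $j$ in the range of Claim 3. By Claim 4(a), the sets $\mathrm{Ins}_i(j)$ and $\mathrm{Del}_i(j)$, over all $i$, are disjoint subsets of $G(j)\setminus F(j)$. Their expected sizes sum to at most $h$.

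For a uniformly random $k<K$, the first two quantities in the claim thus have means at most $1/8$ and $9h$. By Markov's inequality, each exceeds its stated bound with probability less than $1/2$. Fix a $k$ for which neither does.

Now sum the third quantity over the $K$ choices of $j_1$. Each pair $(i,j)$ occurs at most once, and $j\in[j_0-2K,j_0)$. The total is at most $2Kh$, so some $j_1$ works. ∎

Fix this $k$ and $j_1$. We construct a young run that is pushed below $Z_k$ and an old run that is held above $Z_k$.

**The Hurried Run.** Let $x$ fire exactly in rounds $0,\dots,j_1s-\tau$. For $i=0,\dots,k$, delete $\mathrm{Del}_i(j_1+i)$ at checkpoint $j_1+i$.

We claim that the neurons firing by themselves at checkpoint $j_1+i$ lie in $U_i(j_1+i)$. For $i=0$, they form exactly $G(j_1)$. If the claim holds for $i$, then the state after the deletion lies in $Z_i(j_1+i)$. By (5), the claim holds for $i+1$. In particular, at checkpoint $j_1+k$ the run has age $\tau+ks$, and its state is contained in $Z_k(j_1+k)$.

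By Claim 4(b), all deleted points belong to
$$\Gamma^-=\{(v,(j_1+i)s):0\le i\le k,\ v\notin H_i\}.$$
Since $j_1+i<j_0$, Claim 4(c) shows that each point of $\Gamma^-$ is idle by itself with probability at least
$$\Pr[v\notin U_i(j_1+i)]\ge\Pr[v\notin U_i(j_0)]>1/2.$$

**The Stalled Run.** Let $x$ fire exactly in rounds $0,\dots,j_0s-\tau$. For $j_0<j\le j_0+9K$, insert $\mathrm{Ins}_k(j)$ at checkpoint $j$.

The state at checkpoint $j_0$ is $G(j_0)\supseteq Z_k(j_0)$. Suppose that the state at checkpoint $j-1$ contains $Z_k(j-1)$. Then the neurons firing by themselves at checkpoint $j$ include $\Phi_j(Z_k(j-1))$. They also include the state of the ordinary run, which is
$$G_{\tau+(j-j_0)s}(js)\supseteq F(j).$$
So they include $U_{k+1}(j)$, and after the insertion the state contains $Z_k(j)$. In particular, at checkpoint $j_0+9K$ the run has age $\tau+9Ks$, and its state contains $Z_k(j_0+9K)$.

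By Claim 4(b), all inserted points belong to
$$\Gamma^+=\{(v,js):j_0<j\le j_0+9K,\ v\in H_k\}.$$
The sets $Z_k(j_0)$ and $U_k(j_0)$ agree on $H_k$. By Claims 4(c) and 5, each point of $\Gamma^+$ therefore fires by itself with probability at least
$$\Pr[v\in U_{k+1}(j)]\ge\Pr[v\in U_{k+1}(j_0)]\ge\Pr[v\in U_k(j_0)]-\mathbb E|\mathrm{Ins}_k(j_0)|\ge1/4.$$

**Proof of Theorem 2.** Lemma 3 gives $N=\Omega(\min\{t,1/\varepsilon\})$. If $t<600N$ there is nothing more to prove. Otherwise, consider the two runs above.

Let $u=t-\tau-ks$. By Claim 3 and (4), $1\le u\le t$. Let $\psi(S)$ be the probability that $y$ fires $u$ rounds after state $S$, when the input is idle. This is an increasing function of $S$. By Claim 4(c),
$$\mathbb E\,\psi(Z_k(j_1+k))\le\mathbb E\,\psi(Z_k(j_0+9K)).$$
Continue each run for $u$ rounds after its last checkpoint, without further interventions. There are two cases.

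- **The left side is at most $1/2$.** Then in the hurried run, $y$ is idle at age $t$ with probability at least $1/2$.
- **The left side exceeds $1/2$.** Then so does the right side. In the stalled run, $y$ fires with probability at least $1/2$ at age $t+(9K-k)s$. By (4), this age exceeds $(1+\varepsilon)t$.

Apply Lemma 4 to the corresponding run. Take $o$ to be $y$ in the final round, $\Gamma$ to be $\Gamma^-$ or $\Gamma^+$, $g=18h$ and $M=9KN$. It follows that the ordinary run violates Definition 1 with probability at least $2^{-O(h\log h\log(hN))}$. This probability is at most $\delta$. Since $h\le17\varepsilon N$, we obtain
$$\log(1/\delta)=O\big(\varepsilon N\log^2(2N)\big).$$
Hence $\Lambda=O(N\log^2(2N))$, which gives $N=\Omega(\Lambda/\log^2\Lambda)$.

Every input used here and in Lemma 3 fires in an initial segment of the rounds. Every output that we examined occurs by round $6t$. ∎
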